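\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{dsfont}

\newtheorem{thr}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\X}[1]{\bm{X}_{#1}}
\newcommand{\Z}{\bm{X}_{\bar{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{Feature Selection via Mutual Information:\\The Error Bounds from Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional mutual information is a common score for deciding which features to discard. Beraha et al.\ justified it by showing that discarding features of score $\nu$ raises the ideal mean squared error by at most $2B^2\nu$, for a target bounded by $B$, and the ideal classification error by at most $\sqrt{2\nu}$. The usual proofs leave the quantitative step to Pinsker's inequality or to a sub-Gaussian change of measure. In this paper, we obtain both bounds, with the same constants and hypotheses, from Jensen's inequality for a concave function of one real variable. Each proof takes a few lines, and no inequality between divergences and distances is used. For regression, the argument also gives a stronger bound, which stays finite when $\nu$ is infinite.
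\end{abstract}

\section{Introduction}
A \emph{filter} method selects features without training a predictor. It ranks them by a statistical score, and many popular scores approximate the \emph{conditional mutual information} (CMI) between the target and the discarded features, given the retained ones~\cite{brown}. Such a score is useful to the extent that it controls the accuracy lost in the selection.

The main contribution of Beraha, Metelli, Papini, Tirinzoni and Restelli~\cite{beraha} is a pair of inequalities that provide this control, one for regression and one for classification (their Theorems~1 and~3). Their proofs fix the feature vector, compare two conditional distributions of the target in total variation, invoke Pinsker's inequality, and integrate. Pinsker's inequality carries all the difficulty of this argument, and it can in turn be deduced from the regression bound.

In this paper, we give a direct proof. Discarding features replaces a conditional expectation by an average of it, and so increases the mean of any concave function of it. It is enough to apply this remark to
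\[
t^2+2B^2\,h\Big(\frac{B+t}{2B}\Big)
\qquad\text{and}\qquad
t^2-2t\log t,
\]
where $h$ is the binary entropy. In both functions, the quadratic term accounts for the prediction error and the other term for the information.

Section~\ref{sec:prelim} lists the standard facts we use. Section~\ref{sec:theory} proves the bounds for regression (Section~\ref{sec:reg}) and classification (Section~\ref{sec:cls}). Section~\ref{sec:algo} recovers the guarantee for backward elimination. Section~\ref{sec:related} compares the argument with earlier proofs and credits its ingredients.

\section{Preliminaries}\label{sec:prelim}
Let $\bm{X}\in\mathbb{R}^d$ be the feature vector and $Y\in\mathcal{Y}$ the target. In classification, $\mathcal{Y}$ is finite. In regression, $Y$ is real and $|Y|\le B$ almost surely, for some $B>0$. The joint distribution is otherwise arbitrary and need not have a density.

\subsection{Notation}
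The set $A\subseteq\{1,\dots,d\}$ indexes the discarded features $\X{A}$, and its complement $\bar{A}$ indexes the retained features $\Z$. We write $\mathcal{G}_{\bar{A}}$ for the set of measurable predictors based on $\Z$. They take values in $\mathcal{Y}$ for classification and in $\mathbb{R}$ for regression.\footnote{As in~\cite{beraha}, all that is needed is that the conditional mean of $Y$ be an admissible predictor.} Logarithms are natural and $0\log0=0$. The binary entropy is $h(u)=-u\log u-(1-u)\log(1-u)$, so that $h''(u)=-1/(u(1-u))$.

\subsection{Entropy and Mutual Information}
The score of the discarded features is
\[
\nu(A):=I(Y;\X{A}\mid\Z)\in[0,\infty].
\]
We need two textbook facts (see~\cite{cover}, and~\cite{gray} for general alphabets). First, if $S$ takes finitely many values, its CMI is a difference of conditional entropies:
\begin{equation}\label{eq:diff}
I(S;\X{A}\mid\Z)=H(S\mid\Z)-H(S\mid\bm{X}).
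\end{equation}
Here $H(S\mid\bm{X})$ is the expected entropy of the conditional distribution of $S$ given $\bm{X}$, and likewise for $\Z$. Second, if $S$ is independent of $\bm{X}$ given $Y$, the chain rule and the nonnegativity of the CMI give the data processing inequality:
\begin{equation}\label{eq:dpi}
I(S;\X{A}\mid\Z)\le I(S,Y;\X{A}\mid\Z)=\nu(A).
\end{equation}

\section{Error Bounds via Jensen's Inequality}\label{sec:theory}
In this section, we prove the two bounds of~\cite{beraha}. We use Jensen's inequality in the following form.

\begin{lemma}\label{lem}
Let $T$ be a random variable with values in a compact interval $J$, and set $U=\E[T\mid\bm{X}]$ and $V=\E[T\mid\Z]$. If $t^2+\varphi(t)$ is continuous and concave on $J$, then
\[
\E\big[(U-V)^2\big]\le\E[\varphi(V)]-\E[\varphi(U)].
\]
\end{lemma}

\begin{proof}
Since $V=\E[U\mid\Z]$, Jensen's inequality gives
\[
\E[U^2+\varphi(U)]\le\E[V^2+\varphi(V)].
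\]
For the same reason $\E[UV]=\E[V^2]$, and therefore $\E[U^2]-\E[V^2]=\E[(U-V)^2]$.
\end{proof}

\subsection{The Regression Bound}\label{sec:reg}
For regression, we round the target at random to $\pm B$, without bias. This preserves its conditional means, and the entropy of the rounded target is a function of its mean.

\begin{thr}[Theorem 1 of \cite{beraha}]\label{th:reg}
Let $\sigma^2=\E[(Y-\E[Y\mid\bm{X}])^2]$. For every set of indices $A$,
\[
\inf_{g\in\mathcal{G}_{\bar{A}}}\E\big[(Y-g(\Z))^2\big]\le\sigma^2+2B^2\nu(A).
\]
\end{thr}

\begin{proof}
Let $U=\E[Y\mid\bm{X}]$ and $V=\E[Y\mid\Z]$. Draw $S\in\{-B,B\}$ with
\[
\Prob(S=B\mid\bm{X},Y)=\frac{B+Y}{2B}.
\]
The event $\{S=B\}$ then has probability $\frac{B+U}{2B}$ given $\bm{X}$, and $\frac{B+V}{2B}$ given $\Z$. Put $\varphi(t)=2B^2h\big(\frac{B+t}{2B}\big)$ on $[-B,B]$. In the interior, $\varphi''(t)=-2B^2/(B^2-t^2)\le-2$, so Lemma~\ref{lem}, \eqref{eq:diff} and~\eqref{eq:dpi} give
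\begin{align}
\E\big[(U-V)^2\big]&\le2B^2\big(H(S\mid\Z)-H(S\mid\bm{X})\big)\label{eq:bit}\\
&\le2B^2\nu(A).\notag
\end{align}
Since $Y-U$ is orthogonal to $U-V$, the predictor $V$ has mean squared error $\sigma^2+\E[(U-V)^2]$.
\end{proof}

Stopping at~\eqref{eq:bit} gives a stronger statement: the score can be replaced by $I(S;\X{A}\mid\Z)$, which is at most $\min\{\nu(A),\log2\}$. The difference can be large when the target has little noise.

\begin{example}
Let $d=1$, $A=\{1\}$, and let $Y=X_1$ be uniform on $[-1,1]$. Discarding the feature raises the error from $0$ to $1/3$, while $\nu(A)=\infty$. Since $\int_0^1h(u)\,\mathrm{d}u=1/2$, the right-hand side of~\eqref{eq:bit} is $2\log2-1\approx0.386$.
\end{example}

\subsection{The Classification Bound}\label{sec:cls}
For classification, the entropy of the target is already a sum of functions of one variable, one for each class. Neither rounding nor data processing is needed.

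\begin{thr}[Theorem 3 of \cite{beraha}]\label{th:cls}
Let $\epsilon=1-\E[\max_y\Prob(Y=y\mid\bm{X})]$ be the Bayes error. For every set of indices $A$,
\[
\inf_{g\in\mathcal{G}_{\bar{A}}}\Prob\big(Y\ne g(\Z)\big)\le\epsilon+\sqrt{2\nu(A)}.
\]
\end{thr}

\begin{proof}
Let $U_y=\Prob(Y=y\mid\bm{X})$ and $V_y=\Prob(Y=y\mid\Z)$. Put $\varphi(t)=-2t\log t$ on $[0,1]$. In the interior, $\varphi''(t)=-2/t\le-2$. Applying Lemma~\ref{lem} to each $T=\mathds{1}_{\{Y=y\}}$ and summing, we get from~\eqref{eq:diff}
\begin{align*}
\E\Big[\sum_y(U_y-V_y)^2\Big]&\le2\big(H(Y\mid\Z)-H(Y\mid\bm{X})\big)\\
&=2\nu(A).
\end{align*}
Predicting a class that maximizes $V_y$ has error $\epsilon+\E[G]$, where $G=\max_yU_y-\max_yV_y$. Since $|G|\le\max_y|U_y-V_y|$, we conclude that $(\E[G])^2\le\E[G^2]\le2\nu(A)$.
\end{proof}

The factor $2$ thus has the same origin in both theorems: it is the second derivative of $t^2$, which the curvature of the entropy has to offset.

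\section{Algorithms}\label{sec:algo}
The backward elimination procedure of~\cite{beraha} discards features $i_1,i_2,\dots$ one at a time. Write $A_t=\{i_1,\dots,i_t\}$ and $A_0=\emptyset$. Step $t$ costs $I_t=I(Y;X_{i_t}\mid\X{\bar{A}_t})$, and the procedure discards the cheapest feature for as long as the total cost stays within a budget. Its guarantee~\cite[Theorem~4]{beraha} follows from the two bounds as it does there.

\begin{thr}
Let $\delta\ge0$. If $\sum_{t=1}^kI_t\le\delta/(2B^2)$, the ideal regression error after $k$ removals is at most $\sigma^2+\delta$. If $\sum_{t=1}^kI_t\le\delta^2/2$, the ideal classification error after $k$ removals is at most $\epsilon+\delta$.
\end{thr}

\begin{proof}
The chain rule gives $\nu(A_t)=I_t+\nu(A_{t-1})$, so $\nu(A_k)=\sum_{t=1}^kI_t$. Apply Theorems~\ref{th:reg} and~\ref{th:cls} to $A_k$.
\end{proof}

\section{Related Works}\label{sec:related}
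Bounds of this kind predate their use in feature selection. For discrete variables with $|Y|\le1$, Tao~\cite{tao} bounded the $L^1$ distance between the two conditional means by twice the square root of the CMI, and Ahlswede~\cite{ahlswede} found the best constant. Wu and Verd\'u~\cite[Theorem~10]{wu} proved the mean square bound, also for vector targets. Tao's proof is the closest in spirit to ours, since it too exploits the strict concavity of $-t\log t$. It proceeds by a Taylor expansion and a Cauchy--Schwarz step over the values of the target, and loses in the constant.

The shortest proofs of the two bounds that we know of quote Pinsker's inequality, as in~\cite{beraha,rimanic}. That inequality states that $2(P(F)-Q(F))^2\le\KL(P\|Q)$ for all distributions $P,Q$ and events $F$. It is a limiting case of Theorem~\ref{th:reg}. To see this, take a single feature $X\sim\mathrm{Bernoulli}(\theta)$, draw $W$ from $P$ if $X=1$ and from $Q$ otherwise, and let $Y=2\cdot\mathds{1}_{\{W\in F\}}-1$. Discarding $X$ gives
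\begin{align*}
2\theta(1-\theta)\big(P(F)-Q(F)\big)^2&\le I(Y;X)\le I(W;X)\\
&\le\theta\KL(P\|Q),
\end{align*}
where the last step uses $\theta\KL(P\|Q)=I(W;X)+\KL(P_W\|Q)$, with $P_W$ the distribution of $W$. Now divide by $\theta$ and let $\theta\to0$. A comparison of proofs must therefore count the proof of Pinsker's inequality.

With its textbook proof included, that route has five steps: (i) bound the error at each feature vector by a total variation distance; (ii) identify an event, depending on the feature vector, that attains this distance; (iii) apply data processing to that event; (iv) prove a two-variable inequality for the binary divergence; (v) integrate over the features. Our regression proof keeps data processing and the curvature of $h$, which underlies~(iv). Because it uses the same bit $S$ for all feature vectors, steps (i) and (ii) disappear, and (iv) and (v) become one use of Jensen's inequality. Our classification proof also drops data processing and the binary reduction, and its only analytic input is $1/t\ge1$ on $(0,1]$.

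Xu and Raginsky~\cite{xu} and Gy\"orfi, Linder and Walk~\cite{gyorfi} treat general losses by a change of measure. For bounded losses, this route needs the variational formula for the divergence, Hoeffding's lemma, and an optimization over a parameter. These works and~\cite{rimanic} reach the smaller classification term $\sqrt{\nu(A)/2}$. The proof in Section~\ref{sec:cls} gives exactly the constant of~\cite{beraha}. The smaller one follows by applying Pinsker's inequality, derived above, to each $|U_y-V_y|$, which gives $\E[G^2]\le\nu(A)/2$.

The ingredients we use are known. Lemma~\ref{lem} is a conditional form of H\"older's bound on the defect in Jensen's inequality~\cite[Ch.~6]{steele}. Unbiased rounding to a bit followed by data processing is used by Garivier, M\'enard and Stoltz~\cite{garivier}; see also~\cite[Corollary~2]{gerchinovitz}. Van Erven, Reid and Williamson~\cite{vanerven} compare the curvature of a Bayes risk with that of the entropy in order to characterize mixable losses. Acharya et al.~\cite{acharya} relate mean squared error to mutual information for Rademacher targets. Our contribution is the observation that these elementary devices suffice for both bounds, with the constants of~\cite{beraha}.

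\section{Discussion and Conclusion}
We derived the regression and classification bounds of~\cite{beraha} by applying Jensen's inequality to a square plus an entropy. The only calculus in each proof is one second derivative. For regression, the proof shows in addition that the error is controlled by the CMI of a single bit obtained by rounding the target, whose definition does not depend on which features are discarded.

\end{document}
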